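\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathrm U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Depth Threshold for Phase-Only Tuning\\ of Frozen Random Unitary Networks}
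\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the depth at which a frozen random unitary network becomes expressive when only its diagonal phases are trained. Such chains occur in unitary recurrent networks and in optical neural networks. In width $N$, a parameter count requires $N+1$ phase masks. Numerical work suggested that this number suffices, but it is known that $N+1$ masks almost surely miss the identity.

We prove that the count is correct for all but a vanishing fraction of targets. With probability $1-e^{-\Omega(N)}$ over Haar-random frozen weights, $N+1$ masks exactly realize all of $\U(N)$ except a set of measure at most $N^{-N^2/3}$. Any prescribed target is realized with high probability by $N+2$ masks. Both numbers are optimal. With $N+O(\log N)$ masks, every unitary is realized by the same frozen weights.

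The proof follows the chain through each irreducible representation, where an averaged mask is a projection and a frozen layer transports one projection window to the next. The main estimate bounds the overlap of adjacent windows in terms of the Casimir eigenvalue. The results concern representability and give no training algorithm.
\end{abstract}

\tableofcontents

\section{Introduction}

A phase-only chain of width $N$ is a product
\[
D_LW_{L-1}D_{L-1}\cdots W_1D_1,
\]
where the \emph{mixers} $W_k$ are frozen unitary matrices and the \emph{masks} $D_k$ are trainable diagonal unitary matrices. The chain preserves norms for every value of its parameters. Products of this kind are used in unitary recurrent networks \cite{arjovsky}, whose capacity was examined in \cite{wisdom}. They also model diffractive networks \cite{lin} and the photonic form of structured linear layers \cite{acdc}. Existing expressivity theorems for tuning diagonal scales in neural networks \cite{giannou,burkholz,acdc} let the scales take arbitrary magnitudes, as does the factorization theorem \cite{hp} behind the last of them. They do not apply to phases.

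The open problem is to find how many masks are needed when the mixers are random. A dimension count gives $L\ge N+1$. Saygin et al.\ \cite{saygin} conjectured, on numerical evidence, that this count is attained without any special design of the mixers; see also \cite{zelaya}. \'Alvarez-Vizoso and Barral \cite{avb} showed that the literal statement is false: with Haar mixers, $N+1$ masks almost surely miss the identity. They stress that neither a parameter count nor a full-rank Jacobian implies global coverage. Some finite depth suffices for dense mixers \cite{borevich}. The linear bounds, however, use exact structure. They are $N+O(1)$ for designed beam-splitter meshes \cite{bell}, and $6N+1$ \cite{lopez} and then $2N+5$ \cite{girouard} for Fourier mixers with $N$ even. We know of no earlier linear bound for Haar mixers, even for a constant fraction of targets.

Table~\ref{tab:results} gives the answer proved here. Two of the three natural thresholds are found exactly, and the third is found up to an additive logarithm.

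\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{Xlll}
\toprule
\textbf{Targets to be realized exactly} & \textbf{Masks needed} & \textbf{Masks sufficient} & \textbf{Location}\\
\midrule
All but a fraction $N^{-N^2/3}$ & $N+1$ & $N+1$ & Theorem~\ref{thm:threshold}\\
Any one prescribed target & $N+2$ & $N+2$ & Corollary~\ref{cor:prescribed}\\
All targets simultaneously & $N+2$ & $N+1+\lceil33\log N\rceil$ & Theorem~\ref{thm:universal}\\
\bottomrule
\end{tabularx}
\caption{Depth thresholds for independent Haar mixers. The upper bounds are new and hold with probability $1-e^{-\Omega(N)}$. The lower bounds are known and are recalled in Proposition~\ref{prop:lower}.}
\label{tab:results}
\end{table}

The plan of the proof resembles the alignment theory of Liu et al.\ \cite{gsa}. They study a deep chain through the overlaps between windows of adjacent layers. They separate a dominant spectral window from its tail, and use a certificate radius to turn an approximation into an exact conclusion. We apply three analogous steps to the Fourier transform of the chain on $\U(N)$. No theorem of \cite{gsa} is needed. The implications are
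\[
\begin{aligned}
\text{small overlap at each interface}
&\Longrightarrow\text{uniformly small dominant window and small tail}\\
&\Longrightarrow\text{exact coverage of most targets, with a margin}\\
&\Longrightarrow\text{coverage of all targets after $O(\log N)$ more masks}.
\end{aligned}
\]
The new estimate that drives the argument is Theorem~\ref{thm:overlap}, an upper bound on the relative dimension of a zero-weight space. Its exponent is exactly what is needed to reach $N+1$. The use of Plancherel's formula to prove mixing goes back to Diaconis and Shahshahani \cite{ds}. Other borrowed tools are credited where they appear.

\section{Phase-only chains and spectral input}

Throughout, $N\ge2$, logarithms are natural, and $c,C,c_0,C_1$ are positive absolute constants. The values of $c$ and $C$ may change between lines. Haar probability measure on $\U(N)$ is written $\vol$, and $\T$ is the diagonal subgroup. Distances use the Frobenius norm. We write $\cZ^\delta=\{U:\dist(U,\cZ)<\delta\}$ and $\cB_\delta=\{I\}^\delta$.

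\subsection{Reachable sets}

\begin{definition}[Reachable set]
For independent Haar mixers $W_1,W_2,\ldots$, put
\[
\cS_L:=\{D_LW_{L-1}D_{L-1}\cdots W_1D_1:\ D_1,\ldots,D_L\in\T\}.
\]
\end{definition}

This set is compact, semialgebraic and invariant under scalar phases. It satisfies $\cS_{L+1}=\T W_L\cS_L$.

\begin{proposition}[Known lower bounds; see \cite{avb}]\label{prop:lower}
If $L\le N$, then $\vol(\cS_L)=0$ for all mixers. If $2\le L\le N+1$, then $I\notin\cS_L$ almost surely.
\end{proposition}

\begin{proof}
Scalar phases can be moved to one mask, so $\dim\cS_L\le L(N-1)+1$. This is less than $N^2$ when $L\le N$. If $I\in\cS_L$, a cyclic rotation of the product gives $W_{L-1}^{-1}\in\cS_{L-1}$. For $L\le N+1$ the latter set is null and is independent of $W_{L-1}$.
\end{proof}

\subsection{Representations and weights}

We use standard facts about representations of $\U(N)$; see \cite{fh}. Let
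\[
\Lambda_N:=\Bigl\{\lambda\in\Z^N:\lambda_1\ge\cdots\ge\lambda_N,\ \sum_a\lambda_a=0\Bigr\}.
\]
These are the highest weights of the irreducible unitary representations $(\pi_\lambda,V_\lambda)$ on which scalars act trivially. Their dimensions are
\begin{equation}\label{eq:weyl}
d_\lambda=\prod_{a<b}\frac{\lambda_a-\lambda_b+b-a}{b-a}.
\end{equation}
Let $K_\lambda(\mu)$ be the multiplicity of the weight $\mu\in\Z^N$. It is invariant under permutations of $\mu$, and $m_\lambda:=K_\lambda(0)$ is positive. A \emph{random weight} of $V_\lambda$ has law $K_\lambda(\mu)/d_\lambda$.

Let $E_{ab}$ be the action of the $(a,b)$ matrix unit. Then $E_{ab}^*=E_{ba}$ and $[E_{ab},E_{ba}]=E_{aa}-E_{bb}$, and $E_{aa}$ acts by $\mu_a$ on the weight space of $\mu$. The Casimir operator $\Omega_N=\sum_{a,b}E_{ab}E_{ba}$ acts on $V_\lambda$ by the scalar
\begin{equation}\label{eq:casimir}
\omega_\lambda=\sum_a\lambda_a^2+\sum_{a<b}(\lambda_a-\lambda_b).
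\end{equation}

\begin{definition}[Spectral coordinate]
Set $v_\lambda:=\omega_\lambda/(N(N+1))$ and $h:=(N^2-1)/2$.
\end{definition}

For a function $F$ put $\widehat F(\lambda)=\int F(U)\pi_\lambda(U)\,dU$, and use the same notation for measures. If $F\in L^2$ is invariant under scalar phases, then
\[
F=\sum_{\lambda\in\Lambda_N}d_\lambda\tr\bigl(\widehat F(\lambda)\pi_\lambda^*\bigr),
\qquad
\|F\|_2^2=\sum_{\lambda\in\Lambda_N}d_\lambda\|\widehat F(\lambda)\|_F^2.
\]

\subsection{Two cited theorems}

An integer random variable is \emph{log-concave} if its support is an integer interval and its mass function satisfies $p(i)^2\ge p(i-1)p(i+1)$.

\begin{theorem}[Log-concavity of weights \cite{hmms,blp,bh}]\label{thm:lc}
Let $\mu$ be a random weight of $V_\lambda$, where $\lambda\in\Lambda_n$ and $n\ge2$. Partition its coordinates into at least two blocks and form the block sums. Conditionally on any attainable values of all but two of these sums, each of the remaining two is log-concave.
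\end{theorem}

We explain how this statement follows from the sources. Call $\sum_\alpha c_\alpha x^\alpha$ denormalized Lorentzian if $\sum_\alpha c_\alpha x^\alpha/\alpha!$ is Lorentzian. Schur polynomials have this property \cite[Theorem~3]{hmms}. It is preserved when two variables are set equal \cite[Lemma~4.8]{blp}. It implies that $c_\alpha$ is log-concave, without internal zeros, along every line parallel to some $e_a-e_b$ \cite{bh}. Now shift $\lambda$ to a partition, and identify the variables within each block.

\begin{theorem}[Quantifier elimination \cite{renegar}]\label{thm:qe}
Consider a formula over the reals with one free variable and at most two blocks of quantifiers, each with at most $k$ variables. Suppose it uses at most $s\ge2$ polynomials of degree at most $q\ge2$, with arbitrary real coefficients. It is equivalent to a quantifier-free formula with at most $(sq)^{Ck^2}$ polynomials, each of degree at most $(sq)^{Ck^2}$. In particular, it defines a union of at most $(sq)^{Ck^2}$ intervals and points.
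\end{theorem}

\section{Zero-weight windows and interface transport}

\subsection{Energy retained at an interface}

The average $P_\lambda:=\int_\T\pi_\lambda(D)\,dD$ is the orthogonal projection onto the zero-weight space, which has dimension $m_\lambda$. This space is the window of a mask. The operator $P_\lambda\pi_\lambda(W_k)P_\lambda$ is the transport between two adjacent windows.

\begin{lemma}[Transport identity]\label{lem:transport}
Given the mixers, let $\nu_L$ be the law of the chain when the masks are independent and uniform on $\T$. Then
\[
\E\|\widehat\nu_L(\lambda)\|_F^2=d_\lambda\,(m_\lambda/d_\lambda)^L .
\]
\end{lemma}

\begin{proof}
By independence of the masks,
$\widehat\nu_L(\lambda)=P_\lambda\pi_\lambda(W_{L-1})P_\lambda\cdots\pi_\lambda(W_1)P_\lambda$.
Schur's lemma gives $\E[\pi_\lambda(W)^*P_\lambda\pi_\lambda(W)]=(m_\lambda/d_\lambda)I$. Hence, for fixed $A$,
\[
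\E\|P_\lambda\pi_\lambda(W)A\|_F^2=(m_\lambda/d_\lambda)\|A\|_F^2.
\]
Apply this $L-1$ times, starting from $\|P_\lambda\|_F^2=m_\lambda$.
\end{proof}

\subsection{Atoms, variances and traces}

The ratio $m_\lambda/d_\lambda$ is the probability that a random weight is zero. We estimate it one coordinate at a time. Bounds of the following type are known \cite{bmm}; a short proof is included.

\begin{lemma}[Atom at the mean]\label{lem:atom}
Let $X$ be log-concave with finite support, mean zero and variance $v$. Then
\[
\bigl(18(1+v)\bigr)^{-1/2}\le\PP(X=0)\le(1+v/2)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $p$ be the mass function and $p_0=p(0)$. The piecewise linear extension of $\log p$ is concave, so Jensen's inequality gives $\log p_0\ge\E\log p(X)$. The right side is minus the entropy of $X$. That entropy equals the differential entropy of $X$ plus an independent uniform variable on $[0,1]$. It is therefore at most $\frac12\log(2\pi e(v+1/12))$, which proves the lower bound.

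For the upper bound put $T=\sum_{i\ge1}p(i)$ and $r=T/(p_0+T)$, so that $\sum_{i\ge1}p_0r^i=T$. Suppose $T>0$. The sequence $p(i)/(p_0r^i)$, $i\ge0$, is log-concave and starts at $1$. It is thus at least $1$ up to some index $i_*$, and less than $1$ afterwards. Consequently $\sum_{i\ge1}(i^2-i_*^2)(p(i)-p_0r^i)\le0$, and
\[
\sum_{i\ge1}i^2p(i)\le\sum_{i\ge1}i^2p_0r^i=\frac{T(1+r)}{(1-r)^2}\le\frac{2T}{p_0^2}.
\]
The resulting bound is trivial if $T=0$. Adding the same bound for negative $i$ gives $v\le2(1-p_0)/p_0^2\le2(p_0^{-2}-1)$.
\end{proof}

\begin{lemma}[Trace identities]\label{lem:trace}
\leavevmode
\begin{enumerate}[label=(T\arabic*),leftmargin=2.6em]
\item In a finite-dimensional unitary $\U(n)$-module on which scalars act trivially, the normalized trace $\langle\cdot\rangle$ satisfies $\langle\Omega_n\rangle=n(n+1)\langle E_{aa}^2\rangle$.
\item For $a\ne b$ and $\alpha=e_a-e_b$, the trace of $E_{ba}E_{ab}$ on the weight space of $\mu$ in $V_\lambda$ is
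\[
\sum_{i\ge1}(\mu_a-\mu_b+2i)\,K_\lambda(\mu+i\alpha).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=1$ both sides of (T1) vanish. For $n\ge2$, the form $(X,Y)\mapsto\langle XY\rangle$ on $\mathfrak{gl}_n$ is invariant and vanishes on scalars. It thus equals $\kappa(\tr XY-n^{-1}\tr X\tr Y)$ for some $\kappa$. Hence $\langle E_{aa}^2\rangle=\kappa(n-1)/n$ and $\langle\Omega_n\rangle=\kappa(n^2-1)$.

Identity (T2) is the usual step in Freudenthal's formula. Call the trace $t(\mu)$. By cyclicity it equals the trace of $E_{ab}E_{ba}$ on the weight space of $\mu+\alpha$. The commutation relation gives $t(\mu)=t(\mu+\alpha)+(\mu_a-\mu_b+2)K_\lambda(\mu+\alpha)$. Iterate.
\end{proof}

By (T1), $v_\lambda$ is the variance of one coordinate of a random weight.

\subsection{The overlap bound}

\begin{theorem}[Overlap of adjacent windows]\label{thm:overlap}
There is an absolute constant $c_0>0$ such that, for every $N\ge2$ and $\lambda\in\Lambda_N$,
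\[
\frac{m_\lambda}{d_\lambda}\le(1+c_0v_\lambda)^{-(N-1)/2}.
\]
\end{theorem}

\begin{proof}
For $0\le j\le N-1$, let $V^{(j)}\subseteq V_\lambda$ be the sum of the weight spaces with $\mu_1=\cdots=\mu_j=0$. It is a module for the group $\U(N-j)$ acting on the last coordinates, and the scalars of this group act trivially. Write $\langle\cdot\rangle_j$ for the normalized trace on $V^{(j)}$. Write $\PP_j$ and $\E_j$ for the law of the random weight conditioned on these $j$ zeros. Set
\[
r_j:=\PP_j(\mu_{j+1}=0),\qquad u_j:=\E_j\,\mu_{j+1}^2 .
\]
Under $\PP_j$ the last $N-j$ coordinates are exchangeable and sum to zero, so each has mean zero. Each is log-concave by Theorem~\ref{thm:lc}. Lemma~\ref{lem:atom} gives
\begin{equation}\label{eq:rj}
\bigl(18(1+u_j)\bigr)^{-1/2}\le r_j\le(1+u_j/2)^{-1/2},
\qquad
\frac{m_\lambda}{d_\lambda}=\prod_{j=0}^{N-2}r_j .
\end{equation}
It suffices to show $u_j\ge cv_\lambda$ for all $j\le N-2$. We do so by evaluating the Casimir operator on a conditioned space and bounding all its terms by $Cu_j$.

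\begin{enumerate}[label=(O\arabic*),leftmargin=2.6em]
\item \textbf{One more zero.} We claim that $u_{j+1}\le18u_j$ for $0\le j\le N-2$.

Put $n=N-j$ and split $V^{(j)}$ into irreducible $\U(n)$-modules, indexed by $s$. Let $w_s$ be the share of the dimension in summand $s$. Let $y_s$ be the variance of $\mu_{j+1}$ in that summand and $p_s$ the probability that it vanishes. Then $u_j=\sum_sw_sy_s$. By (T1), $\Omega_n$ acts on summand $s$ by $n(n+1)y_s$.

Every $E_{ab}E_{ba}$ is positive semidefinite, so the Casimir operator of the last $n-1$ coordinates satisfies $\Omega_{n-1}\preceq\Omega_n$. Therefore
\[
(n-1)n\,u_{j+1}=\langle\Omega_{n-1}\rangle_{j+1}\le\langle\Omega_n\rangle_{j+1}
=\frac{n(n+1)}{r_j}\sum_sw_sp_sy_s .
\]
Theorem~\ref{thm:lc} and Lemma~\ref{lem:atom}, applied within each summand, give $p_s\le(1+y_s/2)^{-1/2}$. The function $y(1+y/2)^{-1/2}$ is concave on $[0,\infty)$, so the sum is at most $u_j(1+u_j/2)^{-1/2}$. Also $1/r_j\le6(1+u_j/2)^{1/2}$ by \eqref{eq:rj}, and $(n+1)/(n-1)\le3$. The claim follows.

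\item \textbf{One conditioned index.} For $1\le k\le N-1$ and $a\le k<b$, we claim that
\[
\langle E_{ab}E_{ba}\rangle_k=\langle E_{ba}E_{ab}\rangle_k\le6u_{k-1}.
\]
The two traces agree because $\E_k(\mu_a-\mu_b)=0$. By permutation symmetry they do not depend on $a$ or $b$. Take $a=k$ and sum (T2) over the weights of $V^{(k)}$. The shifted weights $\mu+i\alpha$ run once through all weights with $k-1$ leading zeros and positive $k$th coordinate. Thus
\[
\langle E_{bk}E_{kb}\rangle_k=\frac1{r_{k-1}}\,\E_{k-1}\bigl[(\mu_k-\mu_b)\mathbf 1_{\mu_k\ge1}\bigr].
\]
Average over $b>k$, using $\sum_{b>k}\mu_b=-\mu_k$. The expectation becomes
\[
\Bigl(1+\frac1{N-k}\Bigr)\E_{k-1}\mu_k^+\le\E_{k-1}|\mu_k|\le\min\bigl(u_{k-1},\sqrt{u_{k-1}}\bigr).
\]
The last step uses that $\mu_k$ is an integer. Now apply \eqref{eq:rj} and the inequality $\min(u,\sqrt u)\sqrt{18(1+u)}\le6u$.

\item \textbf{Two conditioned indices.} For $0\le j\le N-3$, $k=j+2$ and distinct $a,b\le k$, we claim that $\langle E_{ba}E_{ab}\rangle_k\le Cu_j$.

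By symmetry take $a=j+1$ and $b=j+2$. Let $A$ be the event $\mu_a+\mu_b=0$, and put $\tau=\PP_j(\mu_a=\mu_b=0)=r_jr_{j+1}$. By \eqref{eq:rj} and (O1), $\tau\ge c/(1+u_j)$. Summing (T2), and using the symmetry between $a$ and $b$, gives
\[
\langle E_{ba}E_{ab}\rangle_k=\frac1\tau\sum_{i\ge1}2i\,\PP_j(\mu_a=i,\ \mu_b=-i)
=\frac{\E_j[|\mu_a|\mathbf 1_A]}{\tau}.
\]
If $u_j\le1$, the numerator is at most $u_j$ and $\tau\ge c$, which proves the claim.

Suppose $u_j>1$. Conditioning on $A$ fixes the sum of the last $N-k$ coordinates. Hence $\mu_a$ is conditionally log-concave by Theorem~\ref{thm:lc}. It is also symmetric, with atom $\tau/\PP_j(A)$ at zero. Lemma~\ref{lem:atom} gives $\E_j[|\mu_a|\mid A]\le\sqrt2\,\PP_j(A)/\tau$.

Under $\PP_j$, the sum $\mu_a+\mu_b$ is log-concave with mean zero. Its variance is $2u_j(1-1/(N-j-1))\ge u_j$. So $\PP_j(A)^2\le2/u_j$, and
\[
\langle E_{ba}E_{ab}\rangle_k\le\sqrt2\,\frac{\PP_j(A)^2}{\tau^2}\le C\frac{(1+u_j)^2}{u_j}\le Cu_j .
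\]

\item \textbf{Casimir balance.} Let $j\le N-3$ and $k=j+2$. In $\langle\Omega_N\rangle_k$, the terms with both indices above $k$ sum to $(N-k)(N-k+1)u_k$ by (T1). The diagonal terms with index at most $k$ vanish. All other terms are covered by (O2) and (O3). Using (O1),
\[
\omega_\lambda=\langle\Omega_N\rangle_k\le N^2u_{j+2}+6N^2u_{j+1}+CN^2u_j\le CN^2u_j .
\]
For $j=N-2$, use $V^{(N-1)}$, on which all $N$ coordinates vanish. Its $N(N-1)$ off-diagonal terms are equal by symmetry. Each is at most $6u_{N-2}$ by (O2), so $\omega_\lambda\le6N^2u_{N-2}$.
\end{enumerate}
In every case $u_j\ge cv_\lambda$. Substitution in \eqref{eq:rj} completes the proof.
\end{proof}

\section{The dominant spectral window and its tail}

At $L=N+1$, Theorem~\ref{thm:overlap} gives
\begin{equation}\label{eq:decay}
(m_\lambda/d_\lambda)^{N+1}\le(1+c_0v_\lambda)^{-h}.
\end{equation}
We compare this decay with the number of Fourier modes, $\cN(x):=\sum_{v_\lambda\le x}d_\lambda^2$.

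\begin{lemma}[Mode counts]\label{lem:count}
Every nonzero $\lambda\in\Lambda_N$ has $v_\lambda\ge1/(N+1)$. Moreover,
\[
\cN(x)\le N^{4(N+1)x}\quad(x>0),\qquad\qquad
\cN(x)\le(C_1x/N)^h\quad(x\ge N).
\]
\end{lemma}

\begin{proof}
Put $k=\frac12\sum_a|\lambda_a|$, an integer. Since $\lambda$ sums to zero, $\sum_b|\lambda_a-\lambda_b|\ge N|\lambda_a|$ for each $a$. Then \eqref{eq:casimir} gives $\omega_\lambda\ge Nk$, that is, $k\le(N+1)v_\lambda$. This proves the first assertion.

The representation $V_\lambda$ occurs in $(\C^N\otimes\overline{\C^N})^{\otimes k'}$ for every $k'\ge k$. Taking $k'=\lfloor(N+1)x\rfloor$ gives $\sum_{v_\lambda\le x}d_\lambda\le N^{2(N+1)x}$. Squaring proves the first count.

Now let $x\ge N$ and $v_\lambda\le x$. Put $l_a=\lambda_a+(N+1)/2-a$. Then $\sum_al_a=0$ and
\[
\|l\|_2^2=\omega_\lambda+N(N^2-1)/12\le3N^2x .
\]
The mean of $(l_a-l_b)^2$ over pairs $a<b$ is $2\|l\|_2^2/(N-1)\le12Nx$. Also $\prod_{a<b}(b-a)=\prod_{i<N}i!\ge(cN)^{N(N-1)/2}$. The arithmetic--geometric mean inequality in \eqref{eq:weyl} yields
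\[
d_\lambda^2\le(Cx/N)^{N(N-1)/2}.
\]
Finally, $\lambda$ is determined by $N-1$ integers of absolute value at most $N\sqrt{2x}$. The number of choices is at most $(4N\sqrt x)^{N-1}\le C^h(x/N)^{(N-1)/2}$. The two exponents add to $h$.
\end{proof}

\begin{proposition}[Window and tail sums]\label{prop:sums}
For all sufficiently large $N$,
\begin{align}
\sum_{0<v_\lambda\le N}d_\lambda^2(m_\lambda/d_\lambda)^{(N+1)/2}&\le Ce^{-cN},\label{eq:window}\\
\sum_{N<v_\lambda\le\exp(N^9)}d_\lambda^2(m_\lambda/d_\lambda)^{N+1}&\le2N^9(C/N)^h.\label{eq:tail}
\end{align}
\end{proposition}

\begin{proof}
For \eqref{eq:window}, use the $O(\log N)$ shells $x<v_\lambda\le\min(2x,N)$ with $x=2^i/(2N+2)$, $i\ge0$. Define the constant $x_0$ by $c_0x_0=(eC_1)^2$. If $x\le x_0$, then $\log(1+c_0x)\ge cx$. By \eqref{eq:decay} and Lemma~\ref{lem:count}, the shell contributes at most
\[
\exp\bigl(8(N+1)x\log N-chx/2\bigr)\le e^{-chx/4}\le e^{-c'N}
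\]
for large $N$ and an absolute $c'>0$. If $x>x_0$, it contributes at most $\cN(N)(c_0x_0)^{-h/2}\le e^{-h}$.

For \eqref{eq:tail}, use the shells $x<v_\lambda\le2x$ with $x=2^iN$. At most $2N^9$ are needed. Each contributes at most $\cN(2x)(c_0x)^{-h}\le(2C_1/(c_0N))^h$.
\end{proof}

\begin{remark}[Why the threshold is $N+1$]
At this depth the mode count and the decay have the same exponent $h$. Every dyadic shell of the tail receives the same bound, so the sum over all shells is not controlled. That common bound is extremely small, however. We can therefore smooth at a very fine scale, and remove the smoothing by a geometric argument.
\end{remark}

\section{Approximate-to-exact: the certificate radius}

\begin{definition}[Certified targets]
Fix $\delta:=\exp(-N^6)$. A target is \emph{certified} if its open $\delta$-ball in $\U(N)$ lies in $\cS_{N+1}$. The set of certified targets is denoted by $\cK$.
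\end{definition}

A maximal $\delta$-separated subset of $\U(N)$ has at most $(3\sqrt N/\delta)^{2N^2}$ points, by comparison of Euclidean volumes. The $\delta$-balls around these points cover the group. Hence, for large $N$,
\begin{equation}\label{eq:ball}
\vol(\cB_\delta)\ge\exp(-3N^8).
\end{equation}

The next lemma is deterministic. It uses the standard method of bounding a boundary layer by counting intersections with curves; see \cite{yc}.

\begin{lemma}[Thin boundary layer]\label{lem:boundary}
For all sufficiently large $N$ and all mixers, if $\cZ$ is $\cS_{N+1}$ or its complement, then
\[
\vol(\cZ^\delta)\le\vol(\cZ)+N^{-N^2}.
\]
\end{lemma}

\begin{proof}
Assume $\cZ\ne\varnothing$ and put $f(U)=\dist(U,\cZ)$. This function is Lipschitz, and so is differentiable almost everywhere. Since $\cZ$ is semialgebraic, $\overline{\cZ}\setminus\cZ$ is null. It remains to bound $\vol\{0<f<\delta\}$.

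Let $H_1,\ldots,H_{N^2}$ be the Hermitian matrices $e_ae_a^*$, $e_ae_b^*+e_be_a^*$ and $\mathrm i(e_ae_b^*-e_be_a^*)$, where $a<b$ in the last two families. They form an orthogonal basis with norms at least $1$. Write $\partial_H$ for the derivative along $\theta\mapsto Ue^{\mathrm i\theta H}$.

\begin{enumerate}[label=(B\arabic*),leftmargin=2.6em]
\item \textbf{The distance has a large derivative.} Let $f$ be differentiable at $U$, with $0<f(U)<1$. Write a nearest point of $\overline{\cZ}$ as $Ue^{\mathrm iH}$, where $H$ has eigenvalues $\eta_a\in(-\pi,\pi]$. Then
\[
f(U)^2=\sum_a4\sin^2(\eta_a/2)\le\|H\|_F^2,
\]
and $|\eta_a|<\pi/3$. The inequality $f(Ue^{\mathrm i\theta H})\le\|e^{\mathrm i\theta H}-e^{\mathrm iH}\|_F$ is an equality at $\theta=0$. Differentiating there gives
\[
\partial_Hf(U)\le-\frac{\sum_a\eta_a\sin\eta_a}{f(U)}\le-\frac{\|H\|_F}{2}.
\]
Expanding $H$ in the basis yields $\sum_p|\partial_{H_p}f(U)|\ge1/2$.

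\item \textbf{A circle crosses each level few times.} The entries of $e^{\mathrm i\theta H_p}$ are affine in $\cos\theta$ and $\sin\theta$. Fix $U,p,s$ and use the variable $\tan(\theta/2)$. The condition $f(Ue^{\mathrm i\theta H_p})<s$ says that some unitary $U'\in\cZ$ is within distance $s$. Membership in $\cZ$ is an existential or a universal statement about the masks. The condition therefore has at most two quantifier blocks, with $O(N^2)$ variables and $O(N^2)$ polynomials of degree $O(N)$. By Theorem~\ref{thm:qe}, it defines at most $\exp(O(N^4\log N))\le\exp(N^5)$ arcs.

\item \textbf{Integration.} Put $g=\min(f,\delta)$. By (B2) and the one-dimensional coarea formula, the total variation of $g$ on each such circle is at most $2\delta\exp(N^5)$. Invariance of Haar measure gives $\int|\partial_{H_p}g|\le\delta\exp(N^5)/\pi$. With (B1),
\[
\vol\{0<f<\delta\}\le2\sum_p\int|\partial_{H_p}g|\le N^2\exp(N^5-N^6)\le N^{-N^2}.\qedhere
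\]
\end{enumerate}
\end{proof}

\begin{theorem}[Exact coverage at the parameter-counting threshold]\label{thm:threshold}
There are absolute constants $C,c>0$ such that, for every $N\ge2$, with probability at least $1-Ce^{-cN}$ over the mixers,
\[
\vol(\cS_{N+1})\ge\vol(\cK)\ge1-N^{-N^2/3}.
\]
\end{theorem}

\begin{proof}
By increasing $C$, we may assume that $N$ is large. Write $\cS=\cS_{N+1}$ and $\nu=\nu_{N+1}$. Let $\phi=\mathbf 1_{\cB_\delta}/\vol(\cB_\delta)$ and $F=\nu*\phi$. Then $F$ is a bounded probability density, is invariant under scalar phases, and vanishes outside $\cS^\delta$.

Since $\phi$ is conjugation invariant, $\widehat\phi(\lambda)=\phi_\lambda I$ with $|\phi_\lambda|\le1$. Thus $\widehat F(\lambda)=\phi_\lambda\widehat\nu(\lambda)$. Plancherel's formula and \eqref{eq:ball} give
\begin{equation}\label{eq:phi}
\sum_{\lambda\in\Lambda_N}d_\lambda^2|\phi_\lambda|^2\le\|\phi\|_2^2\le\exp(3N^8).
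\end{equation}
Decompose $F=1+F_{\rm win}+F_{\rm tail}$, where $F_{\rm win}$ contains the modes with $0<v_\lambda\le N$.

\begin{enumerate}[label=(C\arabic*),leftmargin=2.6em]
\item \textbf{The window is uniformly small.} For unitary $\pi_\lambda(U)$ we have $|\tr(A\pi_\lambda(U)^*)|\le\sqrt{d_\lambda}\|A\|_F$. Lemma~\ref{lem:transport}, Cauchy--Schwarz and \eqref{eq:window} give
\[
\E\|F_{\rm win}\|_\infty\le\sum_{0<v_\lambda\le N}d_\lambda^{3/2}\bigl(\E\|\widehat\nu(\lambda)\|_F^2\bigr)^{1/2}\le Ce^{-cN}.
\]
So $\|F_{\rm win}\|_\infty\le1/2$ with probability at least $1-Ce^{-cN}$.

\item \textbf{The tail has small energy.} By Lemma~\ref{lem:transport},
\[
\E\|F_{\rm tail}\|_2^2=\sum_{v_\lambda>N}d_\lambda^2|\phi_\lambda|^2(m_\lambda/d_\lambda)^{N+1}.
\]
Use \eqref{eq:tail} for $v_\lambda\le\exp(N^9)$. Use \eqref{eq:decay} and \eqref{eq:phi} for larger $v_\lambda$. The result is
\[
\E\|F_{\rm tail}\|_2^2\le2N^9(C/N)^h+\bigl(1+c_0e^{N^9}\bigr)^{-h}e^{3N^8}\le N^{-0.45N^2}.
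\]
By Markov's inequality, $4\|F_{\rm tail}\|_2^2\le N^{-0.4N^2}$ except with probability $4N^{-0.05N^2}$.

\item \textbf{Removal of the smoothing.} Suppose both events hold. Outside $\cS^\delta$ we have $F=0$, and therefore $|F_{\rm tail}|\ge1/2$. Hence $1-\vol(\cS^\delta)\le N^{-0.4N^2}$. The complement of $\cK$ is the $\delta$-neighborhood of the complement of $\cS$. Applying Lemma~\ref{lem:boundary} to $\cS$ and then to its complement gives
\[
1-\vol(\cK)\le N^{-0.4N^2}+2N^{-N^2}\le N^{-N^2/3}.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{corollary}[A prescribed target]\label{cor:prescribed}
For each fixed $U\in\U(N)$, we have $\PP(U\in\cS_{N+2})\ge1-Ce^{-cN}$.
\end{corollary}

\begin{proof}
We have $\cS_{N+2}\supseteq W_{N+1}\cS_{N+1}$. The matrix $W_{N+1}^{-1}U$ is Haar distributed and independent of $\cS_{N+1}$. The probability is therefore at least $\E\vol(\cS_{N+1})$.
\end{proof}

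\section{From most targets to every target}

The target in Corollary~\ref{cor:prescribed} is fixed before the mixers are drawn. To cover all targets at once, we shrink the uncertified set until it cannot contain a $\delta$-ball. Each further mask takes only two values, the identity and the clock matrix
\[
\Theta:=\diag\bigl(e^{2\pi\mathrm i(a-1)/N}\bigr)_{a=1}^N .
\]

\begin{lemma}[Characters and small representations]\label{lem:small}
For all $\lambda\in\Lambda_N$, $|\tr\pi_\lambda(\Theta)|\le1$. For sufficiently large $N$, $\sum_{\lambda\in\Lambda_N}d_\lambda^{-2}\le2$.
\end{lemma}

\begin{proof}
The first statement is a case of Kostant's theorem \cite{kostant}. The numerator in Weyl's character formula is
\[
\det\bigl(e^{2\pi\mathrm i(a-1)(\lambda_b+N-b)/N}\bigr)_{a,b}.
\]
It vanishes if two of the integers $\lambda_b+N-b$ agree modulo $N$. Otherwise its columns are a permutation of the columns of the denominator.

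Sharper forms of the second statement are known \cite{glm}. Put $g_k=\lambda_k-\lambda_{k+1}$; these gaps determine $\lambda$. The $(a,b)$ factor in \eqref{eq:weyl} is the mean of $1+g_k$ over $a\le k<b$, and so is at least their geometric mean. For each $k$, one of $k$ and $N-k$ is at least $N/2$, so
\[
\sum_{a\le k<b}\frac1{b-a}\ge\log(N/2)=:w .
\]
Thus $d_\lambda\ge\prod_k(1+g_k)^w$. For large $N$ this gives
$\sum_\lambda d_\lambda^{-2}\le\zeta(2w)^{N-1}\le(1+2^{1-2w})^N$.
The last expression tends to $1$, because $2\log2>1$.
\end{proof}

The next proof splits representations by dimension, as in the theory of quasirandom groups \cite{gowers}.

\begin{proposition}[Contraction of the uncertified set]\label{prop:amplify}
Let $N$ be sufficiently large. Let $\cZ\subseteq\U(N)$ be a measurable set, invariant under scalar phases, with $\vol(\cZ)\le\beta$ for some $\beta\in(0,1]$. For Haar $W$,
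\[
\E\vol(W\cZ\cap\Theta W\cZ)\le3\beta^{5/4}.
\]
\end{proposition}

\begin{proof}
Put $A_\lambda=\widehat{\mathbf 1}_{\cZ}(\lambda)$. Then $\|A_\lambda\|_F^2\le d_\lambda\beta^2$ and $\sum_\lambda d_\lambda\|A_\lambda\|_F^2\le\beta$. By invariance and Plancherel's formula,
\[
\vol(W\cZ\cap\Theta W\cZ)=\sum_\lambda d_\lambda\tr\bigl(A_\lambda^*\,\pi_\lambda(W^{-1}\Theta W)\,A_\lambda\bigr).
\]
Schur's lemma gives $\E\,\pi_\lambda(W^{-1}\Theta W)=d_\lambda^{-1}\tr\pi_\lambda(\Theta)\,I$. By Lemma~\ref{lem:small}, for every $R\ge1$ the expected volume is at most
\[
\sum_\lambda\|A_\lambda\|_F^2\le\beta^2\sum_{d_\lambda\le R}d_\lambda+\frac\beta R\le2R^3\beta^2+\frac\beta R .
\]
Choose $R=\beta^{-1/4}$.
\end{proof}

\begin{theorem}[Simultaneous universality]\label{thm:universal}
There are absolute constants $C,c>0$ such that, for every $N\ge2$, with probability at least $1-Ce^{-cN}$,
\[
\cS_L=\U(N)\qquad\text{for all }L\ge L_N:=N+1+\lceil33\log N\rceil .
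\]
\end{theorem}

\begin{proof}
Again we may assume that $N$ is large. Put $J=\lceil33\log N\rceil$ and define
\[
\cK_0=\cK,\qquad \cK_j=W_{N+j}\cK_{j-1}\cup\Theta W_{N+j}\cK_{j-1}\quad(1\le j\le J).
\]
Left multiplication by a unitary is an isometry. By induction, the open $\delta$-ball around each point of $\cK_j$ lies in $\cS_{N+1+j}$.

The complements $\cZ_j$ of these sets are invariant under scalar phases. They satisfy $\cZ_j=W_{N+j}\cZ_{j-1}\cap\Theta W_{N+j}\cZ_{j-1}$, and $\cZ_{j-1}$ is independent of $W_{N+j}$.

Set $\beta_0=N^{-N^2/3}$ and $\beta_j=\beta_{j-1}^{6/5}$. Theorem~\ref{thm:threshold} gives $\vol(\cZ_0)\le\beta_0$ with probability at least $1-Ce^{-cN}$. If $\vol(\cZ_{j-1})\le\beta_{j-1}$, then Proposition~\ref{prop:amplify} and Markov's inequality give $\vol(\cZ_j)\le\beta_j$, except with conditional probability $3\beta_{j-1}^{1/20}$. These additional failure probabilities sum to at most $3JN^{-N^2/60}$.

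Since $33\log(6/5)>6$, we have $(6/5)^J\ge N^6$. If no step fails, then \eqref{eq:ball} gives
\[
\vol(\cZ_J)\le\exp\bigl(-\tfrac13N^8\log N\bigr)<\vol(\cB_\delta).
\]
The $\delta$-ball around any $U$ therefore meets $\cK_J$, and so $U\in\cS_{N+1+J}$. Larger depths follow from $\cS_{L+1}\supseteq W_L\cS_L$.
\end{proof}

\begin{remark}[The failure probability cannot be zero]
For each fixed depth, all mixers are close to the identity with positive probability. The reachable set then lies in a small neighborhood of $\T$. Thus neither Theorem~\ref{thm:threshold} nor Theorem~\ref{thm:universal} can hold almost surely.
\end{remark}

\section{Consequences for norm-preserving fine-tuning}

Let $\sigma$ apply the ReLU to the real and imaginary parts of each coordinate. A \emph{unitary network} is a composition of layers $x\mapsto\sigma(Ux+b)$, with $U\in\U(N)$ and $b\in\C^N$. A \emph{frozen phase network} has layers $x\mapsto\sigma(DWx+b)$. Its matrices $W$ are independent and Haar distributed, and only $D\in\T$ and $b$ are trained.

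\begin{corollary}[Networks, contractions and finite precision]
\leavevmode
\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em]
\item With probability at least $1-C\ell e^{-cN}$, a frozen phase network of width $N$ and depth $\ell L_N$ can be tuned to equal any unitary network of width $N$ and depth $\ell$ on any bounded set.
\item With probability at least $1-Ce^{-cN}$, every $A\in\C^{N\times N}$ with $\|A\|_2\le1$ is realized by a chain with $2L_N-1$ masks, if the entries of the middle mask may have any modulus in $[0,1]$. Any chain with one such mask needs at least $2N+1$ masks for this purpose.
\item On the event of Theorem~\ref{thm:universal}, every unitary is approximated to operator-norm error $\varepsilon\in(0,1)$ by $L_N$ masks with $\lceil\log_2(\pi L_N/\varepsilon)\rceil$ bits per phase.
\end{enumerate}
\end{corollary}

\begin{proof}
For (F1), split the frozen network into $\ell$ blocks of $L_N$ layers. By Theorem~\ref{thm:universal} and a union bound, the linear part of every block can be made any unitary. The extra mixer at the start of a block is absorbed into the target. We linearize the intermediate activations with shifts, as in \cite{giannou}. If the inputs of a block have norm at most $R$, so do their images under all partial products. Adding $(1+\mathrm i)R$ to each coordinate makes $\sigma$ act as the identity. The next shift cancels the image of this vector. In the last layer of the block, add the target bias instead.

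For (F2), write $A=U\Sigma V^*$. Realize $U$ and $V^*$ by two independent chains, and merge their adjacent masks with $\Sigma$. A chain with $L$ masks, one of which has free moduli, has at most $L(N-1)+1+N$ effective real parameters. This is at least $2N^2$ only if $L\ge2N+1$.

For (F3), rounding to $b$ bits changes a mask by at most $\pi2^{-b}$ in operator norm. All factors are unitary, so the total error is at most $\pi L_N2^{-b}$.
\end{proof}

\section{Conclusion}

For Haar-random frozen mixers and large width, the parameter count $N+1$ is the exact depth threshold for typical targets. The threshold for an arbitrary prescribed target is $N+2$. Simultaneous universality costs at most $O(\log N)$ further masks. These statements all rest on one estimate for the overlap between adjacent zero-weight windows.

Three questions remain. We do not know whether the logarithm in Theorem~\ref{thm:universal} can be replaced by a constant. The transport identity requires independent Haar mixers, so the proof does not cover repeated or Fourier mixers. Finally, the proof shows that suitable phases exist, but does not explain why gradient methods find them.

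\end{document}
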